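# Capacity for self-repair of microcircuits in the linear response theory of spike timing-dependent plasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Ocker, Litwin-Kumar and Doiron showed that internally generated spiking covariance can make network structure multistable under balanced spike timing-dependent plasticity (STDP). We determine how far this multistability extends if a wiring must also restore its own damaged synapses. We work in their averaged theory of additive STDP, with hard weight bounds, self-reinforcing synapses, and identical neurons whose rates and response functions are held fixed.

For every adjacency matrix on $N$ neurons, we prove that at most $2^{O(N\Lambda^2)}$ wirings are self-repairing. Here $\Lambda$ measures the plasticity driven by all paths of two or more synapses, relative to the self-reinforcement of one synapse. At fixed $\Lambda$, the capacity is therefore a bounded number of bits per neuron, however many synapses each neuron has.

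We then show that the bound has the right order. Let $\kappa$ be the ratio of common-input drive to self-reinforcement in a dense Erdős–Rényi network. Suppose that $\kappa$ lies between a large constant and a small multiple of $\sqrt{N/\log N}$, and that the bias towards depression is a fixed fraction of $\kappa$. Suppose also that backward connections and the remaining paths each contribute no more than self-reinforcement. Then, with high probability, there are $2^{\Theta(N\kappa^2)}$ self-repairing wirings. The wirings we construct recover from the simultaneous corruption of order $N/\kappa$ inputs to every neuron. A specially shaped Hebbian rule meets these conditions at arbitrarily weak coupling.

Finally, consider all-to-all networks with Hebbian STDP in the first-order theory. Every self-repairing wiring consists of at most $2^{8\kappa^2+2}$ assemblies, apart from isolated neurons. The order of this exponent is also attained.

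## Author Summary

A synapse that helps its target to fire tends to be strengthened. This feedback can hold a pattern of strong and weak synapses in place, but it holds errors in place just as well. To correct an error, the rest of the circuit must signal what the damaged synapse ought to be. In a network left to its spontaneous activity, correlations in spike timing can carry that signal. We ask how many different circuits can be protected in this way, within a standard averaged model of plasticity. We prove a limit that depends on the number of neurons and on how strongly a synapse responds to the surrounding network compared with its own past. We also construct circuits that reach the limit, up to a constant factor in the number of bits, when shared input is the main driver of plasticity in a large random network. These circuits can be far more varied than the disconnected clusters often used to model memories.

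## Introduction

Spontaneous activity continues to modify synapses after learning has ended. Simulations show that such activity can maintain groups of strongly connected neurons, called assemblies [1, 2], even while individual synapses turn over [3]. This suggests that a plastic network can act as an error-correcting code for its own wiring. A basic property of any code is the number of its codewords.

Ocker, Litwin-Kumar and Doiron [4] supplied a setting in which that number can be studied. They combined the slow-learning description of STDP [5] with linear response theory for spiking covariance [6, 7]. In their first-order theory, a synapse is driven by chance coincidences, by its own weight, by the reverse synapse, and by input common to the two neurons. When depression slightly outweighs potentiation, the mean weight is bistable. They proposed this bistability as a mechanism for forming assemblies. Their reduced equations omit the weight bounds, and so leave the set of final wirings undetermined.

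Later studies identified particular structures that this mechanism supports. Ocker and Doiron showed that spike correlations reinforce trained assemblies [8]. Ravid Tannenbaum and Burak expanded the drift over paths of all lengths and showed that the common-input term can create assemblies [9]. Manz and Memmesheimer obtained stable, overlapping assemblies from STDP alone [10]. These studies do not bound the number of all wirings that can be repaired, and we know of no earlier sharp bound.

Here we prove an upper bound that includes paths of every length and holds for every adjacency matrix. We match it by a construction for dense random networks in which common input dominates the plasticity. We then show that, in the first-order theory of all-to-all networks, self-repair forces a decomposition into assemblies, and we find how many there can be.

## Results

We first state the model and define self-repair. We then present the upper bound, the matching construction and the structure theorem. All proofs are in Methods.

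### Spiking covariance splits into a local drive and a network drive

Let $\mathbf W^0$ be a binary adjacency matrix with zero diagonal and with all in- and out-degrees at most $d$. The weight from neuron $j$ to neuron $i$ satisfies $0\le \mathbf W_{ij}\le W^{\max}\mathbf W^0_{ij}$. As in the motif theory of [4], all neurons share a fixed rate $r$, autocovariance $C^0$ and interaction kernel $K$. For an STDP window $L$, the averaged dynamics are

$$
\frac{d\mathbf W_{ij}}{dt}=\mathbf W^0_{ij}\Big[r^2S+\sum_{a+b\ge1}S_{ab}\big(\mathbf W^a(\mathbf W^T)^b\big)_{ij}\Big],
\tag{1}
$$

where

$$
S=\int L(s)\,ds,\qquad S_{ab}=\int L(s)\,\big(K^{*a}*C^0*(K^-)^{*b}\big)(s)\,ds,
$$

and $K^-(s)=K(-s)$. A weight at a bound stays there while its drift points outward or vanishes.

The forward, backward and common-input coefficients of [4] are $S_F=S_{10}$, $S_B=S_{01}$ and $S_C=S_{11}$. Keeping only these three $S_{ab}$ gives the *first-order theory*. We assume throughout that $S_F>0$.

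Put $\mathbf X=\mathbf W/W^{\max}$ and measure time in units of $1/S_F$. Equation (1) becomes

$$
\dot{\mathbf X}_{ij}=\mathbf W^0_{ij}\big[\mathbf X_{ij}-\beta\mathbf X_{ji}+h_{ij}(\mathbf X)\big],
\qquad
h_{ij}=-\theta+\sum_{a+b\ge2}\kappa_{ab}T^{ab}_{ij},
\tag{2}
$$

with

$$
\beta=-\frac{S_B}{S_F},\quad
\theta=-\frac{r^2S}{S_FW^{\max}},\quad
\kappa_{ab}=\frac{S_{ab}(dW^{\max})^{a+b-1}}{S_F},\quad
T^{ab}=\frac{\mathbf X^a(\mathbf X^T)^b}{d^{\,a+b-1}} .
$$

Every entry of $T^{ab}$ lies in $[0,1]$. We call $h_{ij}$ the *network drive* and measure its strength by

$$
\Lambda=\sum_{a+b\ge2}(a+b-1)\,|\kappa_{ab}| .
$$

We assume $\Lambda<\infty$. This holds if $L$ is bounded, $C^0$ is a finite signed measure, and the loop gain $g=dW^{\max}\|K\|_1$ is below one. The drift is then Lipschitz, so solutions are unique.

### Self-repair is more demanding than stability

A *wiring* is a binary matrix $\mathbf G\le\mathbf W^0$, recording which synapses are at their upper bound. Neurons are labeled, so different matrices count as different wirings.

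**Definition.** A wiring $\mathbf G$ is *self-repairing* if the following holds for every connected pair of neurons. Reset the one or two synapses between them to arbitrary values, and hold all other weights at $\mathbf G$. Then under Eq. (2) the reset synapses converge to their values in $\mathbf G$.

We write $\mathcal N$ for the number of self-repairing wirings and call $\log_2\mathcal N$ the *capacity*.

Resetting one pair changes any network drive by at most $2\Lambda/d$ (Methods: Estimating the network drive). Suppose that every drift at $\mathbf G$ points outward with magnitude greater than this. Then the other weights stay fixed on their own, and holding them makes no difference.

Wirings that are merely stable are abundant, because additive STDP makes single synapses bistable [11]. A one-way synapse with $-1<h_{ij}<0$ is stable at either bound. For the same reason, an error in that synapse is never corrected. Self-repair requires every network drive to avoid such ambiguous values.

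### Self-repair limits the number of bits per neuron

**Theorem 1.** *In Eq. (2), for every adjacency matrix with degrees at most $d$ and all real $\beta$ and $\theta$,*

$$
\mathcal N\le 2^{\,2^{15}N\Lambda^2}.
$$

*If $\Lambda\le1$, then $\mathcal N\le1$.*

Under the scaling $W^{\max}\propto1/d$ used in [4], $\Lambda$ does not depend on $d$. Adding synapses then does not raise the bound. To protect a positive number of bits per synapse in a network with order $Nd$ synapses, $\Lambda$ must grow at least as fast as $\sqrt d$.

For a fixed window and kernel, $\Lambda=O(g)$ as $g\to0$. At sufficiently weak coupling there is therefore at most one self-repairing wiring, even if the mean weight is bistable.

### Balanced STDP attains the limit when common input dominates

Now let $\mathbf W^0$ be an Erdős–Rényi matrix with fixed connection probability $p_0\in(0,1]$. We take $d=\min(2p_0,1)N$, which bounds all degrees with probability $1-e^{-\Omega(N)}$. Define

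$$
\kappa=\frac{S_C\,p_0^2NW^{\max}}{S_F},\qquad \rho=\Lambda-|\kappa_{11}| .
$$

The common-input term in $h_{ij}$ is $\kappa(\mathbf X\mathbf X^T)_{ij}/(p_0^2N)$. Thus $\kappa$ is the typical common-input drive in the fully potentiated network. The remaining paths contribute at most $\rho$, and $\rho=0$ in the first-order theory.

In these units, the mean-weight equation of [4] reads

$$
\dot x=-\theta+(1-p_0\beta)x+\kappa x^2,\qquad 0\le x\le1 .
$$

For $|\beta|\le1$ and $\kappa>0$, it has two attractors when $0<\theta<\kappa+1-p_0\beta$. We set $\theta=\vartheta\kappa$, where $\vartheta$ is any fixed number in $(0,1)$.

**Theorem 2.** *Fix $p_0\in(0,1]$ and $\vartheta\in(0,1)$. There are constants $\kappa_0,c,C>0$, depending only on $p_0$ and $\vartheta$, with the following property. Suppose that*

$$
|\beta|\le1,\qquad \rho\le1,\qquad \theta=\vartheta\kappa,\qquad \kappa_0\le\kappa\le c\sqrt{N/\log N}.
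\tag{3}
$$

*Then, with probability at least $1-1/N$ over $\mathbf W^0$,*

$$
cN\kappa^2\le\log_2\mathcal N\le CN\kappa^2 .
$$

*Moreover, at least $2^{cN\kappa^2}$ of these wirings $\mathbf G$ have a stronger property. Every initial state with*

$$
\sum_k|\mathbf X_{ik}-\mathbf G_{ik}|\le p_0^2N/\kappa\quad\text{for all } i
\tag{4}
$$

*returns exactly to $\mathbf G$ within one unit of time, with all weights free to evolve.*

Theorem 1 asks only for the repair of one pair of neurons. Theorem 2 shows that, in this regime, repairing order $N/\kappa$ inputs to every neuron at once costs only a constant factor in capacity. At the top of the range (3), the capacity is of order $N^2/\log N$.

Large $\kappa$ does not require strong coupling or a truncation of Eq. (1). Potentiation at lags shorter than the synaptic latency raises $S_C$ without changing $S_F$ or $S_B$. This gives Hebbian windows that satisfy (3) at arbitrarily small loop gain (Methods: A Hebbian window).

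### Self-repairing all-to-all networks are built from assemblies

We call a set of neurons an *assembly* of $\mathbf G$ if its members are all reciprocally connected and have identical connections to and from every other neuron. Different assemblies may be connected to each other.

**Theorem 3.** *Consider the first-order theory with $p_0=1$, $N\ge2$, $\beta\ge0$ and $\kappa>0$.*

*(a) Every self-repairing wiring is symmetric. Its non-isolated neurons can be partitioned into at most $2^{8\kappa^2+2}$ assemblies.*

*(b) Suppose also that $\beta\le1$ and $\theta=\vartheta\kappa$ with $\vartheta\in(0,1)$. There are $\kappa_0,c>0$, depending only on $\vartheta$, such that for every $\kappa\ge\kappa_0$ and all sufficiently large $N$, some self-repairing wiring requires at least $2^{c\kappa^2}$ assemblies.*

Part (a) gives an exact description by populations whose number does not depend on $N$. Part (b) shows that this number can be exponential in $\kappa^2$.

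Connections between assemblies are essential. If the assemblies are mutually disconnected, each needs more than $\vartheta N$ neurons to make its own network drive positive. Such wirings carry at most $N\log_2(1+1/\vartheta)$ bits, however large $\kappa$ is.

## Discussion

We have bounded the multistability that survives a requirement of self-repair. In the regime (3), where the mean-weight equation has two attractors, the full weight dynamics have $2^{\Theta(N\kappa^2)}$ self-repairing wirings. Within Eq. (2), no adjacency matrix or STDP window with $S_F>0$ gives a capacity beyond order $N\Lambda^2$.

### Common neighbors and assemblies

In cortex, the probability that two pyramidal cells are connected rises with their number of common neighbors [12]. In the all-to-all first-order theory, self-repair imposes an extreme form of this rule. Connected and unconnected pairs must be separated by a gap of $N/\kappa$ common inputs. Theorems 2 and 3 describe how many graphs can have such a gap and how complicated they can be.

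The wirings in Theorem 2 are drawn from one template and differ in which neuron plays which role. Network-averaged motif strengths do not record that assignment. This is how a low-dimensional motif theory can coexist with so many attractors.

### Relation to mathematical work

In the first-order theory, Lemma 1 below shows that a self-repairing wiring is determined by approximate inner products of its rows. General bounds on storing inner products then give $O(N\kappa^2\log N)$ bits. Alon and Klartag showed that the logarithm is necessary for general point sets [13]. Theorem 1 removes it, and covers longer paths, by using the fact that the matrix being predicted is also the matrix being sampled. Its proof uses the random-order entropy method of Radhakrishnan [14].

Theorem 3(a) is related to a result of Lovász and Szegedy, who showed that most vertices of any graph fall into boundedly many classes with similar common-neighbor counts [15]. Self-repair makes the classes exact.

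The construction uses affine polar graphs [16] and the pigeonhole idea behind partial colorings in discrepancy theory [17]. The use of synaptic latency to favor multi-synapse terms in the drift is due to [9].

### Scope of the results

Our theorems concern the averaged drift, and omit the diffusion of weights caused by random spike times. The upper bound assumes fixed rates and response functions. It also does not cover marginally stable wirings that might recover through a network-wide transient. The lower bound shows that attractors exist, but not how stimuli could write them. Its constants are far too small to give useful estimates for a network of a thousand neurons.

## Methods

### The network drive determines the state of a pair

For a connected pair of neurons, let $x=(x_1,x_2)$ be its two weights and $h_1,h_2$ their network drives. A missing synapse is fixed at zero and ignored. A *corner* is a state in which each existing synapse is $0$ or $1$.

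**Lemma 1.** *To each $\hat h\in\mathbb R^2$ one can assign a corner $x^*(\hat h)$, depending otherwise only on $\beta$ and on which synapses exist, with the following property. Let $\mathbf G$ be self-repairing and hold the other weights at $\mathbf G$. If $|h_s(x)-\hat h_s|\le\frac12$ for each existing synapse $s$ and every corner $x$, then the pair's state in $\mathbf G$ is $x^*(\hat h)$.*

*Proof.* Let $x^*$ maximize

$$
(\hat h_1+\tfrac12)x_1+(\hat h_2+\tfrac12)x_2-\beta x_1x_2
$$

over the corners, with ties broken by a fixed rule. Suppose the first synapse exists. If $x_1^*=1$, then $\hat h_1+\frac12-\beta x_2^*\ge0$, so its drift $1-\beta x_2^*+h_1$ is nonnegative. If $x_1^*=0$, then $\hat h_1+\frac12-\beta x_2^*\le0$, so its drift $-\beta x_2^*+h_1$ is nonpositive. The same holds for the second synapse. A pair reset to $x^*$ therefore stays there, and $x^*$ must be its state in $\mathbf G$. ∎

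If $\Lambda\le1$, all network drives lie in one fixed interval of length at most one. Applying Lemma 1 at its midpoint gives $\mathcal N\le1$.

If $d<1024\Lambda^2$, Theorem 1 follows from the trivial bound $\mathcal N\le2^{Nd}$. In the next two subsections we may therefore assume

$$
\Lambda>1,\qquad \alpha:=1024\Lambda^2/d\le1 .
$$

### Estimating the network drive

Fix $a,b$ and put $m=a+b-1\ge1$. Then $T^{ab}=d\,P_0\cdots P_m$, where each $P_s$ is $\mathbf X/d$ or $\mathbf X^T/d$. These matrices are nonnegative, with row sums at most $1$ and entries at most $1/d$. Any product of them has the same properties.

Expand $T^{ab}_{ij}=\sum_\pi w(\pi)$ over the sequences $\pi=(v_1,\dots,v_m)$ of intermediate neurons. The weights $w(\pi)$ are nonnegative and sum to at most one. If we prescribe the neurons in $u$ of the positions and sum over the others, we obtain $d$ times a product of $u+1$ entries, each at most $1/d$. Hence, for any set $U$ of neurons,

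$$
\sum_{\pi\text{ containing all of }U}w(\pi)\le(m/d)^{|U|}.
\tag{5}
$$

Every synapse on a path has an intermediate neuron as an endpoint. By (5), paths through either neuron of a given pair have total weight at most $2m/d$. Resetting the pair therefore changes any network drive by at most $2\Lambda/d$, as stated in Results. This bound does not use the assumptions on $\Lambda$ and $\alpha$.

**Lemma 2.** *Let $R$ contain each neuron independently with probability $\alpha$. For each connected pair $e$, there is a rule for guessing its state that uses only the set $R\setminus e$ and the states of synapses incident to that set. For every self-repairing $\mathbf G$, the guess is wrong with probability at most $1/16$.*

*Proof.* Let $e=\{i,j\}$. Define $T^\circ$ by keeping in $T^{ab}_{ij}$ only the sequences that avoid $e$, and define $h^\circ_{ij}$ accordingly. These quantities do not depend on the weights of $e$. By (5), at every corner,

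$$
|h_{ij}-h^\circ_{ij}|\le2\Lambda/d\le\tfrac14 .
$$

If $m^2\le\alpha d$, estimate $T^\circ$ by

$$
\hat T=\sum_{\pi\text{ avoiding }e}w(\pi)\prod_{v\in\pi}\frac{\mathbf 1[v\in R]}{\alpha},
$$

where the product runs over the distinct neurons of $\pi$. This uses only the permitted information.

Write $\mathbf 1[v\in R]/\alpha=1+\zeta_v$. The $\zeta_v$ are independent, with mean zero and variance at most $1/\alpha$. Expanding the products gives

$$
\hat T-T^\circ=\sum_{U\ne\emptyset}w_U\prod_{v\in U}\zeta_v,
$$

where $w_U$ is the total weight of sequences that avoid $e$ and contain $U$. We have $w_U\le(m/d)^{|U|}$ by (5), and $\sum_{|U|=u}w_U\le\binom mu$. The products for different $U$ are orthogonal, so

$$
\mathbb E(\hat T-T^\circ)^2\le\sum_{u\ge1}\binom mu\Big(\frac m{\alpha d}\Big)^u\le e^{m^2/(\alpha d)}-1\le\frac{2m^2}{\alpha d}.
$$

If $m^2>\alpha d$, use $\hat T=0$. The final bound still holds, because $0\le T^\circ\le1$.

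Insert these estimates into the formula for $h_{ij}$ to obtain $\hat h_{ij}$. Minkowski's inequality gives

$$
\mathbb E(\hat h_{ij}-h^\circ_{ij})^2\le\frac{2\Lambda^2}{\alpha d}=\frac1{512}.
$$

By Chebyshev's inequality, with probability at least $15/16$ both $\hat h_{ij}$ and $\hat h_{ji}$ are within $\frac14$ of $h^\circ_{ij}$ and $h^\circ_{ji}$. On that event, Lemma 1 shows that the guess $x^*(\hat h)$ is correct. ∎

### Proof of Theorem 1

Assume $\mathcal N\ge1$. Choose $\mathbf G$ uniformly among the self-repairing wirings, so that its entropy is $\log_2\mathcal N$. Independently, draw independent samples $R_1,R_2,\dots$ as in Lemma 2.

For each connected pair $e$, let $t_e$ be the number of samples before the first one that meets $e$. Then $\Pr(t_e=t)\le2\alpha$ for every $t\ge0$. Reveal the states of the pairs in order of increasing $t_e$, breaking ties by a fixed rule.

Before $e$ is revealed, all synapses incident to $R_1,\dots,R_{t_e}$ are known. Lemma 2 supplies one guess from each of these samples. Predict the most frequent guess, or a fixed corner if $t_e=0$.

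The event $t_e=t$ depends only on the sets $R_s\cap e$, so it is independent of the sets $R_s\setminus e$. Given this event and $\mathbf G$, the guesses are independent. An incorrect prediction requires at least half of them to be wrong, which has probability at most

$$
2^t\,16^{-t/2}=2^{-t}.
$$

Now fix the samples, and let $\varepsilon_e$ be the probability over $\mathbf G$ that the prediction for $e$ is wrong. The binary entropy satisfies $H_2(\varepsilon)\le2\sqrt\varepsilon$. By Fano's inequality, the entropy of the state of $e$, given the earlier pairs, is at most

$$
H_2(\varepsilon_e)+\varepsilon_e\log_23\le4\sqrt{\varepsilon_e}.
$$

Apply the chain rule, average over the samples, and use Jensen's inequality. There are at most $Nd$ connected pairs, so

$$
\log_2\mathcal N\le Nd\sum_{t\ge0}2\alpha\cdot4\cdot2^{-t/2}\le28\,Nd\alpha<2^{15}N\Lambda^2 .\qquad∎
$$

### Proof of Theorem 3(a)

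Put $\phi_{ij}=(\mathbf G\mathbf G^T)_{ij}/N$. Both synapses of a pair have the network drive $h=\kappa\phi_{ij}-\theta$, which does not depend on their own weights.

By the proof of Lemma 1, the pair's state in $\mathbf G$ is an equilibrium. By self-repair it is the only one. If $(1,0)$ were an equilibrium, $(0,1)$ would be one too. Hence $\mathbf G$ is symmetric.

If the state is $(1,1)$, then $(0,0)$ is not an equilibrium, so $h>0$. If the state is $(0,0)$, then $h\le0$ and hence $h-\beta\le0$. Since $(1,0)$ is not an equilibrium, we must have $1+h<0$.

Form $\tilde{\mathbf G}$ from $\mathbf G$ by putting a one on the diagonal at each non-isolated neuron. Then

$$
\tilde{\mathbf G}_{ij}=1\ \Rightarrow\ \kappa\phi_{ij}>\theta,
\qquad
\tilde{\mathbf G}_{ij}=0\ \Rightarrow\ \kappa\phi_{ij}<\theta-1 .
\tag{6}
$$

This also holds for $i=j$. Indeed, $\phi_{ii}\ge\phi_{ik}$ for every $k$, and both are zero when $i$ is isolated.

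Group together the neurons with equal rows of $\tilde{\mathbf G}$. By symmetry, each group of non-isolated neurons is an assembly. Choose one representative from each group, and let $I$ be a uniformly random representative. The entropy of row $I$ is the logarithm of the number of groups. Here the matrix $\mathbf G$ is fixed and known.

Reveal the entries of row $I$ of $\tilde{\mathbf G}$ in an independent, uniformly random order. Suppose $t\ge1$ entries have been revealed and position $j$ is next. The revealed positions form a uniform $t$-subset of the other $N-1$ positions. The statistic

$$
\frac{N-1}{Nt}\sum_{k\text{ revealed}}\tilde{\mathbf G}_{Ik}\mathbf G_{jk}
$$

has conditional mean $\phi_{Ij}+\tilde{\mathbf G}_{II}\mathbf G_{jI}/N$. The extra term is nonnegative and vanishes when $\tilde{\mathbf G}_{Ij}=0$. The mean therefore obeys the same inequalities (6) as $\phi_{Ij}$.

Predict $\tilde{\mathbf G}_{Ij}$ by comparing the statistic with $(\theta-\frac12)/\kappa$. By Hoeffding's inequality for sampling without replacement [18], the error probability is at most $e^{-t/(2\kappa^2)}$. This bound is trivially valid for $t=0$. The chain rule, Fano's inequality and Jensen's inequality bound the entropy of the row by

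$$
\sum_{t\ge0}2e^{-t/(4\kappa^2)}\le2+8\kappa^2 .\qquad∎
$$

### A template with exponentially many types

A *template* is a finite set of types, with positive masses $\mu(x)$ and a symmetric adjacency relation $A(x,y)\in\{0,1\}$. A type may be adjacent to itself. The *overlap* of two types is the mass of their common neighbors:

$$
\phi(x,y)=\sum_v\mu(v)A(x,v)A(y,v).
$$

A collection of pairs has *threshold* $\vartheta$ and *margin* $\gamma$ if $\phi\ge\vartheta+\gamma$ on its adjacent pairs and $\phi\le\vartheta-\gamma$ on its other pairs. For a whole template, this is required of all pairs, including those with $x=y$.

Fix the prime $q=151$, and put

$$
\eta=\frac1{2q^2},\qquad M=\frac{1014}{\min(\vartheta,1-\vartheta)} .
$$

**Proposition 3.** *Let $\vartheta\in(0,1)$, let $n=q^\ell$ with $\ell\ge1$, and let $D=n^2$. There is a template of total mass one, with threshold $\vartheta$ and margin $\gamma=1/(4qnM)$, containing two disjoint sets of types:*

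- *a set $Z$ of at least $2^{D/2}$ types of equal mass, with total mass $\eta/M$;*
- *a set of $2D$ reference types, each of mass $1/(DM)$.*

*Different types in $Z$ have different neighborhoods among the reference types.*

*Proof.* We normalize the masses at the end.

**Step 1: a graph with one dominant eigenspace.** Let $V=\mathbb F_q^\ell\times\mathbb F_q^\ell$, so that $|V|=D$. For $y=(y',y'')$, put $Q(y)=y'\cdot y''$. Define

$$
B_{yv}=\mathbf 1[Q(y-v)=0].
$$

This is the adjacency matrix of an affine polar graph, with ones on the diagonal.

Let $\chi$ be a nontrivial additive character of $\mathbb F_q$. The eigenvalue of $B$ on the vector $y\mapsto\chi(\xi\cdot y)$ is

$$
\begin{aligned}
\frac1q\sum_{s\in\mathbb F_q}\sum_{y\in V}\chi\big(sQ(y)+\xi\cdot y\big)
&=\frac Dq\mathbf 1[\xi=0]+\frac nq\sum_{s\ne0}\chi\big(-Q(\xi)/s\big)\\
&=\frac Dq\mathbf 1[\xi=0]+n\,\mathbf 1[Q(\xi)=0]-\frac nq .
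\end{aligned}
$$

Let $J$ be the all-ones matrix, and let $\Pi$ be the orthogonal projection onto the characters with $Q(\xi)=0$. This projection is real, and

$$
B=\frac1qJ+n\Pi-\frac nqI .
\tag{7}
$$

The rank of $\Pi$ and the row sum of $B$ both equal the number of zeros of $Q$. That number is $\Delta=D/q+n-n/q$, and it satisfies $D/q+1\le\Delta\le2D/q$. Squaring (7) gives

$$
B^2=n\Big(1-\frac2q\Big)B+\frac Dq\Big(1-\frac1q\Big)I+\text{const}\cdot J .
\tag{8}
$$

Let $\Gamma$ be the group generated by translations and by invertible linear maps that multiply $Q$ by a nonzero constant. It preserves $B$, and hence $\Pi$.

By Witt's extension theorem, any two nonzero vectors with the same value of $Q$ are related by a linear isometry. The maps $(y',y'')\mapsto(sy',y'')$ rescale $Q$ by any nonzero factor. Thus $\Gamma$ has exactly three orbits on ordered pairs: equal pairs, distinct pairs with $B_{yv}=1$, and pairs with $B_{yv}=0$.

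**Step 2: many approximate eigenvectors.** We use Vaaler's theorem [19]: every $\Delta$-dimensional linear subspace of $\mathbb R^D$ meets $[-\frac12,\frac12]^D$ in a set of $\Delta$-dimensional volume at least one.

The points $\Pi x$, for $x\in\{0,1\}^V$, lie in the ball of radius $\sqrt D$ in the range of $\Pi$. Choose among them a maximal set of centers with pairwise $\ell^\infty$ distances greater than $1/(8q)$.

Place a cube of side $1/(8q)$ around each center and intersect it with the range of $\Pi$. These sections are disjoint, and each has volume at least $(8q)^{-\Delta}$. They lie in the ball of radius $2\sqrt D$, whose volume is at most $(8\pi eD/\Delta)^{\Delta/2}$. The number of centers is therefore at most

$$
\big(8q\sqrt{8\pi eq}\big)^{\Delta}\le\big(67q^{3/2}\big)^{2D/q}\le2^{D/4}.
$$

Every $\Pi x$ is within $\ell^\infty$ distance $1/(8q)$ of a center. Hence at least $2^{3D/4}/(D+1)$ vectors $x$ share both a center and their number of ones. Subtract one fixed member of this family from each member. Every resulting $z\in\{-1,0,1\}^V$ has equally many entries $+1$ and $-1$, and satisfies

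$$
\|\Pi z\|_\infty\le\frac1{4q}.
\tag{9}
$$

For some $t\ge1$, at least $2^{3D/4}/(D+1)^2\ge2^{D/2}$ of these vectors have exactly $t$ entries of each sign.

Let $Z$ be the set of *all* vectors in $\{-1,0,1\}^V$ that satisfy (9) and have exactly $t$ entries of each sign. This set is invariant under $\Gamma$. Since $Jz=0$, Eqs. (7) and (9) give

$$
\Big|(Bz)_y+\frac nqz_y\Big|\le\frac n{4q}\qquad(z\in Z,\ y\in V).
\tag{10}
$$

**Step 3: the core.** The core has six parts. Five are copies $V_0,\dots,V_4$ of $V$, in which each type has mass $1/D$. The sixth is $Z$, with total mass $\eta$ spread equally. The core thus has mass less than $6$. The reference types are those in $V_1\cup V_2$.

Adjacency in the core is defined as follows.

- Within each part, all pairs are adjacent, including equal pairs.
- For $a\ne b$, the types $y\in V_a$ and $v\in V_b$ have adjacency $B_{yv}$. The exceptions are $\{a,b\}=\{1,2\}$ and $\{3,4\}$, which have no connections.
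- The types $z\in Z$ and $y\in V_a$ have adjacency $f_a(z_y)$, where $f_0=0$ and

$$
f_1(s)=\mathbf 1[s\ge1],\quad f_2(s)=\mathbf 1[s\ge0],\quad f_3(s)=\mathbf 1[s\le-1],\quad f_4(s)=\mathbf 1[s\le0].
$$

On $\{-1,0,1\}$ we have $f_1(s)+f_2(s)=1+s$ and $f_3(s)+f_4(s)=1-s$.

Call two distinct parts *linked* if there are connections between them. There are twelve linked pairs. We claim that each linked pair of parts has its own threshold, with margin at least $1/(4qn)$.

For types in two given distinct parts, the common neighbors inside those two parts have constant mass. This holds because $B$ is regular, all $z\in Z$ have the same numbers of entries of each value, and $Z$ is invariant under translations. Below, "const" may depend on the two parts but not on the two types.

*Pairs between $Z$ and $V_a$.* Let $z\in Z$ and $y\in V_a$, with $a\in\{1,2\}$. Their remaining common neighbors lie in $V_3\cup V_4$ and have mass $(B(\mathbf 1-z))_y/D$. By (10),

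$$
\phi(z,y)=\text{const}+\frac{z_y+\varepsilon}{qn},\qquad|\varepsilon|\le\frac14 .
$$

For $a=1$, place the threshold $1/(2qn)$ above the constant. For $a=2$, place it $1/(2qn)$ below. In both cases the margin is $1/(4qn)$. The cases $a=3,4$ are the same, with $-z$ in place of $z$.

*Pairs between linked $V_a$ and $V_b$.* Let $\nu$ be the number of other copies of $V$ linked to both. The list of links shows that $\nu\ge1$. For $y\in V_a$ and $v\in V_b$,

$$
\phi(y,v)=\text{const}+\frac\nu D(B^2)_{yv}+\eta\,\Sigma_{yv},
$$

where $\Sigma_{yv}$ is the covariance of $f_a(z_y)$ and $f_b(z_v)$ for uniformly random $z\in Z$. This matrix is constant on the three orbits of $\Gamma$, so

$$
\Sigma=\sigma_1I+\sigma_2B+\sigma_3J .
$$

On the mean-zero vectors in the range of $\Pi$, it has eigenvalue $\sigma_1+\sigma_2(n-n/q)$. On the kernel of $\Pi$, it has eigenvalue $\sigma_1-\sigma_2n/q$. Both spaces have dimension at least $D/q$.

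Also, $\Sigma$ is an average of outer products of vectors of length at most $\sqrt D$. Its trace against any orthogonal projection is therefore at most $D$ in absolute value. It follows that both eigenvalues lie in $[-q,q]$. Their difference is $n\sigma_2$, and $\sigma_1$ is a convex combination of them. Hence

$$
|\sigma_2|\le2q/n,\qquad|\sigma_1|\le q .
$$

Using (8), we obtain

$$
\phi(y,v)=\text{const}+\Big[\frac{\nu(1-2/q)}n+\eta\sigma_2\Big]B_{yv}+\Big[\frac{\nu(1-1/q)}q+\eta\sigma_1\Big]\mathbf 1[y=v].
$$

Since $\eta=1/(2q^2)$, the first bracket is at least $1/(2n)$ and the second is nonnegative. As $B_{yy}=1$, there is a threshold with margin $1/(4n)$.

This proves the claim. Each linked pair of parts contains both adjacent and nonadjacent pairs of types, so its threshold lies in $[0,6]$.

**Step 4: making the thresholds equal.** For each linked pair of parts $U,U'$, with threshold $\vartheta_{UU'}$, add two *relay* types. Each has mass $(16-\vartheta_{UU'})/2\le8$ and is adjacent to itself and to all of $U\cup U'$.

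For each relay and each of its two parts, add an *anchor* type of mass $17$. The anchor is adjacent to itself, to that relay, and to that whole part. We add no other connections. In particular, any two neighbors of an anchor are adjacent.

We check that all pairs now have threshold $16$ and margin $1/(4qn)$.

- For core types in linked parts $U,U'$, the only new common neighbors are the two relays of $U,U'$. Their overlap rises by exactly $16-\vartheta_{UU'}$.
- Every other adjacent pair, including each equal pair, has an anchor as a common neighbor. Its overlap is at least $17$.
- Every other nonadjacent pair has no anchor as a common neighbor. It has at most one relay as a common neighbor, because each new type is adjacent to just one relay and unlinked parts share none. Its overlap is at most $6+8=14$.

The total mass is now $m_0\le6+24\cdot8+48\cdot17=1014$.

**Step 5: moving the threshold to $\vartheta$.** Add a type of mass $\vartheta M-16$ that is adjacent to itself and to all existing types. Every old overlap rises by this mass. Every pair involving the new type has overlap at least $\vartheta M+1$, because every type is adjacent to an anchor. The threshold is now $\vartheta M$.

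Finally, add a type with no neighbors and with mass $(1-\vartheta)M+16-m_0>0$. All its overlaps are zero, and the total mass becomes $M$. Dividing all masses by $M$ proves the proposition. ∎

### Proofs of Theorem 2 and Theorem 3(b)

Under (3), $\Lambda\le2\kappa/p_0+1$. The upper bound in Theorem 2 therefore follows from Theorem 1 whenever all degrees are at most $d$.

For the lower bound, set $\kappa_0=32q^2M$. Let $n$ be the largest power of $q$ that is at most $\kappa/(32qM)$. The template of Proposition 3 then satisfies

$$
\kappa\gamma\ge8,\qquad(\kappa/\kappa_0)^2\le D\le\kappa^2 .
$$

Give each neuron an independent type $\omega_i$ with law $\mu$, independently of $\mathbf W^0$. Define

$$
\mathbf G_{ij}=\mathbf W^0_{ij}A(\omega_i,\omega_j).
$$

Call the labeling *good* if the following three conditions hold.

1. For all $i\ne j$, $\big|(\mathbf G\mathbf G^T)_{ij}/(p_0^2N)-\phi(\omega_i,\omega_j)\big|\le1/\kappa$.
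2. In $\mathbf W^0$, every neuron receives a synapse from a neuron of each reference type.
3. At least $\eta N/(2M)$ neurons have types in $Z$.

Given $\omega_i$ and $\omega_j$, the entry $(\mathbf G\mathbf G^T)_{ij}$ is binomial, with $N-2$ trials and success probability $p_0^2\phi(\omega_i,\omega_j)$. For $N\ge4\kappa$, Hoeffding's inequality and union bounds show that the labeling fails to be good with probability at most

$$
2N^2e^{-p_0^4N/(2\kappa^2)}+2ND\,e^{-p_0(N-1)/(DM)}+e^{-\eta^2N/(2M^2)} .
$$

Taking $c$ small in (3) forces $N$ to be large and makes this sum at most $N^{-2}$. By Markov's inequality, with probability at least $1-2N^{-2}$ over $\mathbf W^0$, a random labeling is good with probability at least $\frac12$. Together with the degree bound, this event has probability at least $1-1/N$. Fix such a $\mathbf W^0$.

*Good labelings give wirings that repair themselves.* Suppose $\mathbf X$ satisfies (4). Then

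$$
\big|(\mathbf X\mathbf X^T-\mathbf G\mathbf G^T)_{ij}\big|\le2p_0^2N/\kappa .
$$

By condition 1, the common-input drive differs from $\kappa\phi(\omega_i,\omega_j)$ by at most $3$. The local term $\mathbf X_{ij}-\beta\mathbf X_{ji}$ has magnitude at most $2$, and the remaining paths contribute at most $1$. The drift of each existing synapse is therefore within $6$ of

$$
\kappa\big(\phi(\omega_i,\omega_j)-\vartheta\big).
$$

This last quantity is at least $8$ when $\mathbf G_{ij}=1$ and at most $-8$ when $\mathbf G_{ij}=0$. Correct weights thus stay at their bounds, and all others move towards $\mathbf G$ at speed at least $2$. By continuity the drifts keep their signs in a neighborhood of the region (4), so the trajectory cannot leave that region. It reaches $\mathbf G$ within one unit of time.

For small $c$ we have $p_0^2N/\kappa\ge1$. The region (4) then contains every reset of one pair, so $\mathbf G$ is self-repairing.

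*Good labelings give many different wirings.* Condition on the set of neurons with types in $Z$ and on the types of all other neurons. For some such choice, the labeling is good with conditional probability at least $\frac12$. Let $m\ge\eta N/(2M)$ be the number of neurons with types in $Z$. Their types are uniform on $Z^m$, so at least $|Z|^m/2$ assignments are good.

By condition 2, the wiring reveals $f_1(z_y)+f_2(z_y)=1+z_y$ for the type $z$ of each of these neurons and for every $y$. Different good assignments therefore give different wirings. The base-two logarithm of their number is at least

$$
\frac{mD}2-1\ge\frac{\eta}{4M\kappa_0^2}\,N\kappa^2-1 .
$$

After decreasing $c$ if necessary, this proves Theorem 2.

For Theorem 3(b), take $p_0=1$, fix $\kappa\ge\kappa_0$ and let $N$ grow. With probability tending to one, the labeling is good and every type occurs. Neurons with different types in $Z$ are non-isolated and have different connections to the reference neurons. They cannot share an assembly, so at least $2^{D/2}\ge2^{\kappa^2/(2\kappa_0^2)}$ assemblies are needed. ∎

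### A Hebbian window that satisfies the hypotheses

Fix $r,\tau,K_0>0$. Take Poisson autocovariance $C^0(s)=r\delta(s)$ and the delayed kernel $K=(K_0/\tau)\mathbf 1_{[\tau,2\tau]}$. The loop gain is $g=dW^{\max}K_0$. Up to an arbitrary positive learning rate, let

$$
L(s)=\operatorname{sign}(s)\,e^{-|s|/\tau}+\lambda\,\mathbf 1_{(0,\tau)}(s)-\lambda'\,\mathbf 1_{(-6\tau,-5\tau)}(s),
\qquad\lambda'\ge\lambda>0 .
$$

This window potentiates at all positive lags and depresses at all negative lags. With $s_0=e^{-1}-e^{-2}$,

$$
S=-(\lambda'-\lambda)\tau,\qquad S_F=-S_B=rK_0s_0,\qquad S_C=\lambda rK_0^2/2 .
$$

The two added pulses vanish for $\tau\le|s|\le4\tau$, so $|S_{20}|,|S_{02}|\le rK_0^2$. Every coefficient satisfies $|S_{ab}|\le(1+\lambda')rK_0^{a+b}$.

Choose $\lambda=g^{-3/2}$. Then $\beta=1$ and $\kappa_{11}=\lambda g/(2s_0)$, so $\kappa=\Theta(g^{-1/2})$. The condition $\theta=\vartheta\kappa$ holds when

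$$
\lambda'-\lambda=\frac{\vartheta\kappa s_0g}{r\tau d}.
$$

This imbalance is of order $1/d$ at fixed $g$, as in the balanced regime of [4]. For small $g$ we have $\lambda'\le2\lambda$, and hence

$$
\rho=O(g+\lambda g^2)=O(g^{1/2}).
$$

All of (3) therefore holds in the untruncated theory, for every sufficiently small $g$ and all sufficiently large $N$.

For this window, the constructed attractors also persist in a linear Poisson network whose rates depend on the weights. With baseline rate $r$, those rates lie in $[r,\,r/(1-g)]$. In the exact averaged drift [9, Eq. 3], each term of Eq. (1) is then multiplied by a factor between $1$ and $(1-g)^{-2}$. The drift in Eq. (2) changes by $O(g\kappa)=O(g^{1/2})$, so for small $g$ the repair speed remains at least one.
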